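# The Cost of Goal Order and of Conflicts in Parallel Execution of Constraint Handling Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel implementation of Constraint Handling Rules (CHR) must find matches and resolve conflicts among them. To reproduce the single-threaded refined semantics, it must also respect the order of goals. We study the cost of order and of conflicts for ground constraints.

For non-recursive, guard-free programs over constants in which no predicate occurs twice among the rule heads, we prove a trichotomy. Computing a refined execution is in logarithmic space, complete for comparator circuits, or P-complete. A syntactic test decides which.

Without goal order, conflicts cost only a polylogarithmic factor. For any fixed rule that removes a constraint, with any guard, exhaustive firing on a given store reduces to expected polylogarithmically many rounds of testing which constraints have a match. For simplification rules with distinct head predicates, the two problems are equivalent up to such factors.

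## 1 Introduction

Constraint Handling Rules (Frühwirth 1998) rewrite a multiset of constraints by means of multi-headed rules. Most implementations follow the refined semantics (Duck et al. 2004), which executes one goal at a time in a fixed order. Lam and Sulzmann (2010) give this order up. In their semantics, many goals search a shared store at once, and rule instances fire together if none removes a constraint that another uses.

Their work establishes correctness and leads to two questions about cost. The first is posed in their conclusion: can a single-threaded semantics such as the refined one be parallelized as well? The second underlies their comparison of lazy and eager matching. A lazy matcher finds one match per goal, but these matches may all conflict. An eager matcher lists all matches, although few of them can fire. How much harder is firing than matching?

We make the following contributions, all for ground constraints:

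- We answer the first question for *plain* programs. These are non-recursive, have no guards or function symbols, and use no predicate twice among their heads. Computing a refined execution is in logarithmic space, CC-complete or P-complete, according to the shape of the heads (Theorem 1). The lower bounds hold however an implementation selects partner constraints.
- We answer the second question up to polylogarithmic factors, for every fixed rule that removes a constraint. Any algorithm that reports which constraints have a match, given a candidate list for each head, yields a randomized algorithm for exhaustive firing on a given store. Work and depth grow by polylogarithmic factors (Theorem 2). The guard is arbitrary.
- As an application, we compute a maximal set of edge-disjoint triangles in a graph with $m$ edges in expected time $O(m^{1.41})$.

Section 2 gives an overview and Section 3 reviews CHR. Sections 4 and 5 state the results and the key lemmas. Section 6 discusses related work, and Section 7 concludes. The proofs are in Section 8.

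## 2 Overview

### 2.1 Goal Order

Let $A(x)$ be a sender, $B(y)$ a receiver and $E(x,y)$ a connection. The following rules have the same matches. They differ in which constraints they keep, namely those to the left of the backslash.

$$
\begin{array}{l}
r_1\ @\ B(y)\ \backslash\ A(x),E(x,y)\iff \mathit{true}\\
r_2\ @\ E(x,y)\ \backslash\ A(x),B(y)\iff \mathit{true}\\
r_3\ @\ A(x),E(x,y),B(y)\iff \mathit{true}
\end{array}
$$

If goals may run in any order, each rule can be executed in polylogarithmic parallel time. With a prescribed order they behave differently.

Rule $r_1$ keeps two queues for each $x$, one of senders and one of connections whose receiver has arrived. Sorting the queues determines an execution.

Rule $r_2$ builds a greedy matching. One firing can prevent a second and thereby permit a third. Its executions capture comparator circuits, which can pass a bit along but have no gate for copying it.

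Rule $r_3$ can copy a bit. The presence of $E(x,y)$ records whether a firing took place, and supplying $A(x)$ and $B(y)$ again reads this record. That suffices to evaluate any Boolean circuit.

Every plain program has the complexity of one of these three cases.

### 2.2 Conflicts and Split Stores

Suppose a matcher finds a match for every goal, but always picks the same partner. Then only one match fires. Splitting the store into parts forces the matcher to use different partners. However, as Lam and Sulzmann observe, a split hides the matches that cross it.

Splitting at random does not remove this difficulty. Consider matches $(a_i,b_i,c_j)$, where the guard ties $a_i$ to $b_i$ and permits many $c_j$. With few parts, the matcher can concentrate on a few $c_j$. With many parts, almost every $a_i$ is separated from its $b_i$.

The remedy is to discover the pairs $(a_i,b_i)$ and then move each pair as a unit. In general such pairs need not exist at the start. We show that random splitting creates them before it destroys too many matches.

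## 3 Constraint Handling Rules

A rule has the form $r\ @\ H_P\backslash H_S\iff \mathit{guard}\mid \mathit{body}$. The head atoms in $H_P$ are *propagated* and those in $H_S$ are *simplified*. A *simplification rule* has no propagated atoms. Goals are ground. Bodies consist of CHR constraints whose variables occur in the head. Stored constraints are numbered, so equal copies are distinct.

A *match* assigns distinct stored constraints to the head atoms, such that one substitution produces all of them and satisfies the guard. *Firing* the match removes the constraints at the simplified atoms and turns the body into new goals. The abstract semantics fires matches in any order.

The *refined semantics* takes the goals from left to right. A goal is stored, becomes active, and tries the head positions of its predicate in turn. While it is stored and belongs to a match at the current position that has not yet fired, one such match fires. The body is executed completely, from left to right, before the active goal continues. Finally the goal is dropped. The choice among matches is unspecified.

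Programs are fixed, and complexity is measured in the size of the input. Work and depth refer to a PRAM, and logarithms are binary.

A *comparator circuit* applies a sequence of gates $(u,v)\mapsto(u\wedge v,u\vee v)$ to a set of wires. The class CC consists of the problems that are logspace-reducible to evaluating such a circuit (Mayr and Subramanian 1992). We use two known facts:

- $\mathrm{NL}\subseteq\mathrm{CC}\subseteq\mathrm{P}$, and the polynomially bounded functions whose bits are computable in CC are closed under composition (Cook et al. 2014).
- Evaluating Boolean circuits is P-complete (Ladner 1975).

Logarithmic space is contained in NC, the class with polynomial work and polylogarithmic depth. Cook et al. conjecture that CC and NC are incomparable.

## 4 Execution with Ordered Goals

**Definition 1 (Plain programs).** A program is *plain* if:

1. it has no guards, head arguments are variables, and body arguments are variables or constants;
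2. no predicate occurs twice among its head atoms;
3. its rules can be numbered so that a predicate in the body of rule $i$ occurs in no head of a rule $j\le i$.

The problem $\mathrm{Run}(\mathcal P)$ takes a sequence of goals whose arguments are constants, given as bit strings. It asks for the firing sequence of some refined execution of $\mathcal P$.

The problem is *in* a class if some function solving it is computable in that class. It is *hard* for a class if every problem of the class can be translated in logarithmic space into a goal sequence, with the answer readable in logarithmic space from *every* execution.

**Definition 2 (Linked pairs and forks).** A *chain* from a head atom $c_0$ to a head atom $c_m$ consists of atoms $c_0,\dots,c_m$ of the same head and variables $u_1,\dots,u_m$, where $u_i$ occurs in both $c_{i-1}$ and $c_i$. It *avoids* a set $Z$ if no $u_i$ is in $Z$.

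- Distinct simplified atoms $a,b$ are *linked* if some chain from $a$ to $b$ avoids $Z_{ab}=\mathrm{var}(a)\cap\mathrm{var}(b)$.
- Distinct simplified atoms $a,e,b$ form a *fork* if some chain from $e$ to $a$ avoids $\mathrm{var}(b)$ and some chain from $e$ to $b$ avoids $\mathrm{var}(a)$.

Joining the two chains of a fork shows that $a$ and $b$ are linked. The following cases are therefore exclusive.

**Theorem 1 (Trichotomy).** *Let $\mathcal P$ be a plain program.*

1. *If no head has a linked pair, then $\mathrm{Run}(\mathcal P)$ is in logarithmic space, and hence in NC.*
2. *If some head has a linked pair and none has a fork, then $\mathrm{Run}(\mathcal P)$ is CC-complete.*
3. *If some head has a fork, then $\mathrm{Run}(\mathcal P)$ is P-complete.*

A head is *hierarchical* if, for any two variables, the sets of atoms containing them are nested or disjoint.

**Corollary 1.** *For a plain program $\mathcal P$ of simplification rules, $\mathrm{Run}(\mathcal P)$ is in logarithmic space if all heads are hierarchical, and P-complete otherwise.*

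### 4.1 Upper Bounds

Consider one head of a plain program, with at least one simplified atom. Give each input constraint an integer *time*, with ties allowed. The time $t(\mu)$ of a match $\mu$ is the latest time of its constraints. Two matches *clash* if they use the same constraint at a simplified atom.

An *outcome* is a set $M$ of pairwise non-clashing matches such that every match $\mu$ clashes with some $\mu'\in M$ with $t(\mu')\le t(\mu)$.

**Lemma 1 (Outcomes).** *Give the $i$-th goal time $i$. Then every outcome, sorted by time, is the firing sequence of a refined execution of the rule.*

For distinct simplified atoms $a,b$, the *region* $X_{ab}$ consists of $a$, $b$ and all atoms joined to one of them by a chain avoiding $Z_{ab}$. To *contract* the region is to replace it by one new simplified atom with variables $Z_{ab}$.

**Lemma 2 (Contraction).** *Suppose a head has at least two simplified atoms and no fork.*

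1. *Some region $X_{ab}$ contains no simplified atom other than $a$ and $b$.*
2. *Contracting it gives a head without a fork. This head has a linked pair only if the original does.*
3. *An outcome for the original head is obtained by computing one for $X_{ab}$ and then one for the contracted head, with logspace processing in between and afterwards.*

**Lemma 3 (Two simplified atoms).** *An outcome for such a region is computable in CC. It is computable in logarithmic space if $a$ and $b$ are not linked.*

### 4.2 Lower Bounds

**Lemma 4 (Hard rules).** *$\mathrm{Run}(r_3)$ is P-hard. $\mathrm{Run}(r_2)$ is CC-hard, even if all $E$-goals come first.*

**Lemma 5 (Embedding).** *A plain program with a fork simulates $r_3$. A plain program with a linked pair simulates $r_2$ on inputs whose $E$-goals come first. In both cases the goals are translated in logarithmic space, and every execution projects to an execution of the simulated rule.*

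### 4.3 Discussion

The hardness is due to order alone. Under the abstract semantics, every plain program can be executed in NC. Take the rules in turn, list all matches, and select a maximal non-clashing set by the algorithm of Luby (1986).

A guard that is a conjunction of tests can be handled by regarding each test as a propagated atom on its variables. The upper bounds then hold for all logspace tests, since these can be tabulated at time zero. The lower bounds hold when the tests are lookups in input tables, since our reductions supply all propagated constraints first.

## 5 Execution with Unordered Goals

Now let $r$ be any rule with $k$ head atoms, at least one of them simplified. Predicates may repeat, and the guard is an arbitrary condition on the matched arguments. A constraint counts as one unit of input. We compare two problems.

- $\mathrm{Drop}(r)$: given disjoint lists $V_1,\dots,V_k$ of numbered constraints, report which constraints occur in some match that takes its $i$-th constraint from $V_i$.
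- $\mathrm{Fire}(r)$: given a store of $N$ constraints, find matches that can fire in sequence and leave no match among the remaining constraints. The bodies are set aside as new goals.

The first problem is the test that decides whether a goal may be dropped, performed for all goals at once. It returns one bit per constraint and no partners.

**Theorem 2 (Firing reduces to matching).** *Let $r$ be as above. The hidden constants depend only on $k$.*

1. *$\mathrm{Fire}(r)$ is solved without error by a randomized algorithm in expected $(\log N)^{O(1)}$ rounds. A round makes parallel calls to $\mathrm{Drop}(r)$ of total size at most $kN$. It does $N(\log N)^{O(1)}$ further work, in depth $(\log N)^{O(1)}$.*
2. *If $r$ is a simplification rule with distinct head predicates, then $\mathrm{Drop}(r)$ on $N$ constraints is solved by $O(\log N)$ calls to $\mathrm{Fire}(r)$, each on at most $kN$ constraints.*

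Suppose that $\mathrm{Drop}(r)$ has an algorithm with work $T(N)\ge N$ and depth $D(N)$, where $T(N)/N$ and $D(N)$ are nondecreasing. Then $\mathrm{Fire}(r)$ has expected work $T(kN)(\log N)^{O(1)}$ and expected depth $D(kN)(\log N)^{O(1)}$.

**Corollary 2.**

1. *If $r$ has no guard and its head is an acyclic join, then $\mathrm{Fire}(r)$ takes expected work $N(\log N)^{O(1)}$ and expected polylogarithmic depth.*
2. *A maximal set of edge-disjoint triangles in a graph with $m$ edges can be found in expected time $m^{2\omega/(\omega+1)+o(1)}=O(m^{1.41})$. Here $\omega<2.38$ is the exponent of matrix multiplication.*

### 5.1 Split Tests

The core of Theorem 2 concerns an unknown hypergraph $\mathcal E\subseteq V_1\times\dots\times V_k$ on at most $N$ vertices, where $N\ge2$. A vertex of $V_i$ has *role* $i$. A *split test* takes disjoint vertex sets and reports the vertices that lie in an edge within their own set. It amounts to one call to $\mathrm{Drop}$ per set.

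**Definition 3 (Layouts).** A *layout of rank $s$* consists of:

- a partition of the roles into $s$ *blocks*;
- disjoint *clusters*, each having exactly one vertex of every role in one block, and no other vertex;
- a partition of the clusters into *bins*.

An edge is *live* if all its vertices belong to clusters of one bin. A live edge is *aligned* if it is a union of $s$ clusters.

Every live edge meets at least $s$ clusters. A split test on the bins sees all live edges, including the unaligned ones.

**Lemma 6 (Sampling).** *Fix a layout and a role $i$. With $O(\log N)$ split tests, one can assign a random tuple to every vertex $v$ of role $i$ so that the following holds. If a nonempty set $\mathcal S$ makes up a fraction $\varepsilon$ of the live edges through $v$, then the tuple of $v$ lies in $\mathcal S$ with probability $\Omega(\varepsilon^k/\log^{k-1}N)$.*

The tuples of different vertices may overlap heavily, so this does not yet give many disjoint edges. We use them to merge clusters. The *leader* of a cluster is its vertex of smallest role. The following *merging step* lowers the rank by one.

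1. Choose $j$ uniformly from $\{0,\dots,\lceil\log(2N^k)\rceil\}$. Give each cluster an independent uniform label from $\{1,\dots,2^j\}$. Split every bin by label.
2. Choose two blocks $I,J$ at random. Apply Lemma 6 independently to the roles $\min I$ and $\min J$.
3. Merge a cluster of $I$ with a cluster of $J$ in the same bin if the tuple of each leader contains the other leader. Discard the unmerged clusters of these blocks. Replace the blocks by $I\cup J$.

### 5.2 Progress

Write $x\lesssim y$ if $x\le(2\log N)^C y$ for a constant $C$ depending only on $k$.

Assume $\mathcal E\neq\emptyset$, and classify the edges by the largest degree of their vertices. For some power of two $\delta$, the set

$$G^*=\{e\in\mathcal E:\ \delta/2<\max_{v\in e}\deg v\le\delta\}$$

satisfies $|G^*|\gtrsim|\mathcal E|$. Put $\nu=|\mathcal E|/\delta$. For a set $G$ of edges, let $\mathrm{cl}(G)$ count the ordered pairs of intersecting edges of $G$, including equal pairs.

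A layout is *good* if there is a nonempty set $G\subseteq G^*$ of aligned edges with

$$\#\{\text{live edges}\}\lesssim|G|,\qquad \mathrm{cl}(G)\lesssim|G|^2/\nu .$$

The algorithm never needs to know $G$.

**Lemma 7 (Merging).** *A merging step turns a good layout of rank $s\ge2$ into a good layout of rank $s-1$ with probability $\gtrsim1$.*

The constants in the conclusion depend on those in the hypothesis. We apply the lemma only $k-1$ times in succession.

**Lemma 8 (Disjoint edges).** *A maximal set of disjoint edges can be found without error by an expected $(\log N)^{O(1)}$ split tests.*

A propagated constraint may be needed in many bins. We supply it with copies.

**Lemma 9 (Copies).** *Declare each role simplified or propagated, with at least one simplified. A firing sequence that leaves no edge can be found by $O(\log N)$ computations of a maximal set of disjoint edges. Each computation is on at most $kN$ copies of vertices.*

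## 6 Related Work

### 6.1 CHR Execution Schemes

Sulzmann and Lam (2008) implement concurrent goal execution, and Lam and Sulzmann (2010) give its semantics. Frühwirth (2018) surveys this and later work on parallel CHR, which centers on correctness and on measured speed-ups. The standard eager and lazy matchers are those of Forgy (1982) and Miranker et al. (1990). Theorem 2 also admits matchers that process all goals together, such as those based on matrix multiplication.

### 6.2 Classifications of Joins

The connection between greedy matching and comparator circuits is known (Mayr and Subramanian 1992; Cook et al. 2014). Our treatment of $r_2$ adapts it to an unspecified choice of partners.

Hierarchical joins also mark the tractable cases of probabilistic query evaluation (Dalvi and Suciu 2007), and a variant does so for evaluation under updates (Berkholz et al. 2017). Linked pairs are close to the non-hierarchical paths of Reshef et al. (2020). A fork has two of the three paths in a triad of Freire et al. (2015). These works concern other computational problems. We know of no earlier classification for the refined semantics.

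### 6.3 Reductions to Decision Problems

Dell et al. (2022) reduce approximate counting and the sampling of one hypergraph edge to a decision oracle. Theorem 2 uses a stronger test and produces up to linearly many compatible edges. Vassilevska Williams and Williams (2018) find many triangles from a detection algorithm, with a polynomial loss. Duraj et al. (2020) relate triangle listing tightly to detecting a triangle through each edge.

Several of our tools are standard. Lemma 6 combines isolation (Valiant and Vazirani 1986) with witness recovery in the manner of Seidel (1995), at rates of the kind used by Slepian and Wolf (1973). Pagh and Tsourakakis (2012) sample triangles by random labels. Counting destroyed edges follows Luby (1986), and doubling multiplicities follows Clarkson (1995). Separating roles is color coding (Alon et al. 1995). The new ingredient is the merging step.

## 7 Conclusion

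For plain programs, linked pairs and forks determine the complexity of the refined semantics. Unless $\mathrm{CC}\subseteq\mathrm{NC}$, exactly the plain programs without linked pairs can be executed in NC. Without goal order, exhausting a ground store under a fixed rule costs at most a polylogarithmic factor more than testing its constraints for matches.

Theorem 1 leaves recursion and repeated head predicates open. Theorem 2 treats one store at a time and must be applied again when bodies create new matches. The exponent of its logarithmic factor grows quickly with $k$, and we make no claim of practical efficiency.

## 8 Proofs

### 8.1 Ordered Goals

**Proof of Lemma 1.** A match of time $i$ contains the $i$-th goal. Fire the matches of the outcome that have time $i$ while this goal is active. They are applicable because they do not clash and constraints at propagated atoms are never removed. If the goal is at a simplified atom, there is at most one such match. Afterwards every match of time at most $i$ has lost a constraint, so execution may proceed to the next goal. ∎

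**Proof of Lemma 2.** (1) Let $a,b,c$ be distinct simplified atoms with $c\in X_{ab}$. Take a chain from $c$ to $a$ or $b$ that avoids $Z_{ab}$. Follow it up to its first variable in $\mathrm{var}(a)\cup\mathrm{var}(b)$. This variable belongs to exactly one of $a,b$. Hence $c$ is joined to one of them by a chain that avoids the variables of the other.

Suppose each of three simplified atoms lay in the region of the other two. Then each would be joined to another by a chain avoiding the third. A graph on three vertices without isolated vertices has a vertex of degree two, so there would be a fork. Thus, among any three simplified atoms, one lies outside the region of the other two.

Choose an inclusion-minimal region $X_{ab}$, and suppose that it contains a third simplified atom $c$. By symmetry we may assume $b\notin X_{ac}$. Every variable shared by $a$ and $b$ is then in $Z_{ac}$. So chains avoiding $Z_{ac}$ also avoid $Z_{ab}$. Since $a,c\in X_{ab}$, we obtain $X_{ac}\subseteq X_{ab}\setminus\{b\}$. This contradicts minimality.

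(2) Let $n$ be the new atom. Atoms outside $X_{ab}$ share only variables of $Z_{ab}$ with atoms inside it. A variable of the contracted head therefore occurs in $n$ if and only if it occurs in $a$. Replacing $n$ by $a$ turns a fork or linked pair of the contracted head into one of the original.

(3) Compute an outcome $M_1$ for $X_{ab}$. For each of its matches, create a constraint for $n$ with the same time and the same values on $Z_{ab}$. Compute an outcome $M_2$ for the contracted head. Expand the $n$-constraints in $M_2$ back into matches of $M_1$. This gives pairwise non-clashing matches of the original head and preserves their times.

Let $\mu$ be any match of the original head. Its part in $X_{ab}$ clashes with some $\mu_1\in M_1$ with $t(\mu_1)\le t(\mu)$. The two share a constraint at $a$ or $b$, so they agree on $Z_{ab}$. Replacing that part of $\mu$ by the $n$-constraint of $\mu_1$ therefore gives a match of the contracted head, of time at most $t(\mu)$.

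This match clashes with some $\mu_2\in M_2$ with $t(\mu_2)\le t(\mu)$. If the clash is at $n$, the expansion of $\mu_2$ contains $\mu_1$. Otherwise it shares a simplified constraint with $\mu$ outside the region. In both cases it clashes with $\mu$. ∎

**Proof of Lemma 3.** List all matches by time. Accept each one whose constraints at $a$ and $b$ are still unused. The accepted matches form an outcome.

To compute it, use a wire with initial value 1 for each $a$-constraint and a wire with initial value 0 for each $b$-constraint. For each match, apply a comparator that writes the conjunction to the $a$-wire and the disjunction to the $b$-wire. The gate changes its wires exactly when both constraints are unused, and then marks both as used. Acceptance can be read from the values of prefixes of this circuit, so it is computable in CC.

If $a$ and $b$ are not linked, the region splits into a part containing $a$ and a part containing $b$. These parts share only the variables $Z_{ab}$. For each $a$-constraint, select an earliest match of the first part that contains it, if there is one. Do the same for $b$. For each value of $Z_{ab}$, sort both lists of selected matches by time and combine the entries of equal position.

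Suppose a match $\mu$ uses the constraints at positions $i$ and $j$. The combined match at position $\min(i,j)$ exists, clashes with $\mu$, and is no later than $\mu$. So the result is an outcome. All these steps take logarithmic space. ∎

**Proof of Lemma 4.** *Rule $r_3$.* A constant $y$ *holds* a bit $v$ if exactly $v$ copies of $B(y)$ are stored. Between gadgets, no $A$-constraint is stored. Each gadget uses fresh arguments for $A$, so $E$-constraints left by earlier gadgets never fire.

Suppose $y$ holds $v$. With fresh $x,x',y_1,y_2,y_3$, execute the following goals.

| Goals | Fires iff | Afterwards |
|---|---|---|
| $A(x),E(x,y)$ | $v$ | no $B(y)$; $A(x)$ and $E(x,y)$ stored iff $\neg v$ |
| $B(y_1),E(x,y_1)$ | $\neg v$ | no $A(x)$; $B(y_1)$ stored iff $v$ |
| $A(x'),E(x',y_1)$ | $v$ | no $B(y_1)$; $A(x')$ stored iff $\neg v$ |
| $B(y_2),E(x',y_2)$ | $\neg v$ | no $A(x')$; $B(y_2)$ stored iff $v$ |
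| $A(x),B(y)$ | $\neg v$ | no $E(x,y)$; $A(x)$ and $B(y)$ stored iff $v$ |
| $B(y_3),E(x,y_3)$ | $v$ | no $A(x)$; $B(y_3)$ stored iff $\neg v$ |

In each row, only the second goal can have a match, and it has at most one. At the end, $y$ and $y_2$ hold $v$, and $y_3$ holds $\neg v$.

Next, suppose distinct constants $y,y'$ hold $v,v'$. With fresh $x,z$, execute

$$A(x),\ E(x,y),\ E(x,y'),\ B(z),\ E(x,z).$$

The constraint $A(x)$ survives the first three goals exactly when $v=v'=0$. In that case the last goal removes it together with $B(z)$. Thus $z$ holds $v\vee v'$, and no $A$-constraint remains.

Given a circuit of negation and disjunction gates, supply a $B$-goal for each true input. Process the gates in topological order, applying each disjunction to fresh copies of its inputs. The execution is unique and yields the value of the circuit. The construction takes logarithmic space.

*Rule $r_2$.* Represent the wires of a comparator circuit by disjoint sets of constants, initially singletons. The value of a wire is the number of stored $B$-constraints with argument in its set.

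For a gate on sets $Y,Y'$, take fresh $x,y$. Put $E(x,z)$ among the initial goals for every $z\in Y\cup Y'\cup\{y\}$. Simulate the gate by the goals $A(x),B(y)$.

If at least one input is 1, then $A(x)$ removes one input constraint and $B(y)$ remains. Otherwise $A(x)$ and $B(y)$ remove each other. Whichever partner is chosen, $Y\cup Y'$ represents the conjunction, $\{y\}$ represents the disjunction, and no $A$-constraint remains. Membership in these sets is decided in logarithmic space by following a constant through conjunction outputs. ∎

**Proof of Lemma 5.** We supply goals only for the rule that has the fork or linked pair. As the program is plain, no other rule affects it. Let $N$ be the number of goals to be simulated.

*Fork $a,e,b$.* Let $U$ be the set of variables on the chain from $e$ to $a$, and $U'$ the set on the chain from $e$ to $b$. For input constants $x,y$, define a substitution $\theta_{xy}$ whose values are pairs, encoded as constants. The first component of $\theta_{xy}(u)$ is $x$ if $u\in U$ and $\bot$ otherwise. The second is $y$ if $u\in U'$ and $\bot$ otherwise.

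Begin with $N+1$ copies of $\theta_{xy}(c)$ for all $x,y$ and all head atoms $c\notin\{a,e,b\}$. Then translate

$$A(x)\mapsto\theta_{xy}(a),\qquad E(x,y)\mapsto\theta_{xy}(e),\qquad B(y)\mapsto\theta_{xy}(b).$$

The first constraint determines $x$ and does not depend on $y$, since $a$ meets $U$ and misses $U'$. The third behaves symmetrically, and the second determines both $x$ and $y$.

In any match, consecutive variables of the first chain occur in a common constraint. So all its variables have the same first component, and the constraints at $a$ and $e$ agree on $x$. Likewise those at $e$ and $b$ agree on $y$. Conversely, each match of $r_3$ extends through $\theta_{xy}$. The initial copies never run out, as there are at most $N$ firings. At every moment, the available matches therefore project onto the available matches of $r_3$.

*Linked pair $a,b$.* Take a shortest chain from $a$ to $b$ avoiding $Z_{ab}$, with variables $u_1,\dots,u_m$. Then $m\ge2$. Of these variables, only $u_1$ occurs in $a$ and only $u_m$ occurs in $b$. Let $\theta_{xy}$ map $u_1$ to $x$, the other $u_i$ to $y$, and all remaining variables to $\bot$.

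For every goal $E(x,y)$ and every head atom $c\notin\{a,b\}$, supply $N+1$ copies of $\theta_{xy}(c)$. Translate $A(x)$ and $B(y)$ as before. The first inner atom of the chain forces the values of $(u_1,u_2)$ to form an $E$-pair. The later inner atoms force $u_2=\dots=u_m$. Conversely, each match of $r_2$ extends through $\theta_{xy}$. ∎

**Proof of Theorem 1.** Hardness follows from Lemmas 4 and 5.

For the upper bounds, first consider one rule. If it has no simplified atom, all its matches fire, in order of time. If it has one simplified atom, an outcome is obtained by selecting an earliest match for each constraint at that atom that has a match. Otherwise, if there is no fork, apply Lemmas 2 and 3 inductively. This composes a constant number of CC functions, and all of them are logspace functions if there is no linked pair. Lemma 1 turns the outcome into an execution. For any head, direct simulation takes polynomial time.

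For a whole program, give the $i$-th initial goal the address $(i)$. If a constraint has address $\alpha$, give the $l$-th body constraint of its $j$-th firing as an active goal the address $(\alpha,j,l)$. The refined semantics activates constraints in lexicographic order of their addresses.

Each constraint can be used by only one rule, and a firing never leads to new constraints for that same rule. We may therefore process the rules in the order of Definition 1. The input of each rule, with its addresses, is determined by the initial goals and the earlier rules. There are constantly many stages, each of polynomial size. Sorting all firings by their addresses $(\alpha,j)$ gives the execution. ∎

**Proof of Corollary 1.** If a head is not hierarchical, it has variables $x,y$ and atoms $a,e,b$ that contain, of these, only $x$, both, and only $y$. These atoms form a fork.

In a hierarchical head, consider a chain between distinct atoms. Take a variable on it whose set of atoms is inclusion-maximal. The sets of consecutive variables intersect, so by induction along the chain this set contains all the others. The variable thus occurs in both end atoms. Hence no pair is linked. ∎

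### 8.2 Unordered Goals

We use Markov's inequality and the Paley–Zygmund inequality

$$\Pr[Y\ge\mathbb EY/2]\ge\frac{(\mathbb EY)^2}{4\,\mathbb E[Y^2]}\qquad(Y\ge0,\ \mathbb EY>0).$$

**Proof of Lemma 6.** Rename the roles other than $i$ as $1,\dots,h$, where $h=k-1$. Put $\ell=\lceil2k\log N\rceil+k+2$. For each role $j\le h$, choose $p_j$ uniformly from $\{1,2^{-1},\dots,2^{-\ell}\}$. Retain each vertex of that role independently with probability $p_j$. Retain all vertices of the remaining role.

For each $j\le h$ and each bit position, run a split test on the retained vertices of the bins. In this test, restrict role $j$ further to the vertices whose number has that bit set. The answers for $v$ spell out its tuple. If exactly one live edge through $v$ is retained, the tuple is that edge.

Let $\mathcal F$ be the set of live edges through $v$, and let $m=|\mathcal F|$. For $e\in\mathcal F$ and $S\subseteq\{1,\dots,h\}$, let $d_S(e)$ count the edges of $\mathcal F$ that agree with $e$ on $S$. Put

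$$\pi_j(e)=\frac{d_{\{1,\dots,j\}}(e)}{d_{\{1,\dots,j-1\}}(e)},\qquad\text{so that}\qquad\prod_j\pi_j(e)=\frac1m .$$

For every $S$,

$$\sum_{e\in\mathcal F}\frac{d_S(e)}m\prod_{j\notin S}\pi_j(e)\le1 .$$

Indeed, the summand is the probability that the following experiment produces $e$. First copy the coordinates in $S$ from a uniform edge of $\mathcal F$. Then, for $j\notin S$ in increasing order, copy coordinate $j$ from a uniform edge that agrees with the chosen coordinates $1,\dots,j-1$. Stop if there is no such edge.

By Markov's inequality, all but $\varepsilon m/2$ edges satisfy

$$\sum_S d_S(e)\prod_{j\notin S}\pi_j(e)\le2^k/\varepsilon .$$

Fix such an edge $e\in\mathcal S$ and put $\gamma=\varepsilon/2^{k+1}$. With probability $(\ell+1)^{-h}$, each $p_j$ lies in $(\gamma\pi_j(e)/2,\ \gamma\pi_j(e)]$. These values are available because $\varepsilon$ and $\pi_j(e)$ are at least $N^{-k}$.

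In that case, $e$ is retained with probability at least $(\gamma/2)^h/m$. Given this, the expected number of other retained edges of $\mathcal F$ is at most

$$\sum_{S\ne\{1,\dots,h\}}d_S(e)\prod_{j\notin S}p_j\le\gamma\,2^k/\varepsilon=\frac12 .$$

So $e$ is the only retained edge with probability at least $(\gamma/2)^h/(2m(\ell+1)^h)$. These events are disjoint for different $e$. Summing over at least $\varepsilon m/2$ edges gives the bound. ∎

**Proof of Lemma 7.** Let $G$ witness that the layout is good. Put $\Delta=2\,\mathrm{cl}(G)/|G|$. Then $\Delta\le2|G|\le2N^k$ and $\Delta\lesssim|G|/\nu$. Let $F_0$ consist of the edges of $G$ that meet at most $\Delta$ edges of $G$. Then $|F_0|\ge|G|/2$.

*Step 1: the number of labels.* Write $c(e,f)$ for the number of clusters shared by aligned edges $e$ and $f$. For $j=0,1,\dots$ define

$$X_j(e)=\sum_{f\in F_j,\ c(e,f)\ge2}2^{j(c(e,f)-1)},$$

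$$H_j=\{e\in F_j:X_j(e)\ge\Delta\},\qquad F_{j+1}=F_j\setminus H_j .$$

Every $e\in F_j$ satisfies

$$X_j(e)\le2^k\Delta .\tag{1}$$

For $j=0$ this follows from the definition of $F_0$. For $j>0$ we have $X_j(e)\le2^kX_{j-1}(e)$ and $e\notin H_{j-1}$.

The term $f=e$ shows that $X_j(e)\ge2^j$, so $H_j=F_j$ once $2^j\ge\Delta$. Some $j$ in the range of the algorithm therefore has $|H_j|\gtrsim|G|$. It is chosen with probability $\gtrsim1$. Condition on this choice and put

$$\lambda=2^j,\qquad w=\lambda^{1-s},\qquad W=w|G|,\qquad d=w\Delta .$$

Thus $d\le2W$ and $d\lesssim W/\nu$.

An edge *survives* if it is still live after the bins are split. An aligned edge survives with probability $w$. Any other live edge survives with probability at most $w$, since it meets at least $s$ clusters.

Let $L$ be the number of surviving edges, and let $F'$ be the set of survivors in $F_j$. Two intersecting aligned edges both survive with probability $w^2\lambda^{c(e,f)-1}$. With (1) this gives

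$$\mathbb EL\lesssim W,\qquad\mathbb E\,\mathrm{cl}(F')\le(2^k+1)Wd .\tag{2}$$

*Step 2: popular pairs.* Call a pair of clusters *popular* if at least $d/2^{k+1}$ edges of $F'$ contain both.

Fix $e\in H_j$. Group the terms of $X_j(e)$ by the set of shared clusters. There is a set $C$ of at least two clusters of $e$ such that the family $\mathcal A$ of edges of $F_j$ sharing exactly $C$ with $e$ satisfies

$$|\mathcal A|\,\lambda^{|C|-1}\ge\Delta/2^k .$$

Condition on the survival of $e$, and let $Y$ count the survivors in $\mathcal A$. Then $\mathbb EY=|\mathcal A|\lambda^{|C|-s}\ge d/2^k$.

If $f\in\mathcal A$ also survives, then each $f'\in\mathcal A$ survives with probability $w\lambda^{c(f,f')-1}$. Here we use that the clusters shared by $f'$ and $e$ all belong to $f$. As $c(f,f')\ge2$, inequality (1) for $f$ gives $\mathbb E[Y^2]\le2^kd\,\mathbb EY$. By Paley–Zygmund, $Y\ge d/2^{k+1}$ with probability at least $4^{-k-1}$. In that event any two clusters of $C$ form a popular pair.

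Hence there are blocks $I,J$ for which the following count $Q$ has $\mathbb EQ\gtrsim W$: the number of edges of $F'$ whose clusters in $I$ and $J$ form a popular pair. The algorithm chooses these blocks with probability at least $k^{-2}$. Condition on this as well.

Disjoint aligned edges survive independently. Therefore

$$\mathbb E[Q^2]\le\mathbb E[|F'|^2]\le W^2+\mathbb E\,\mathrm{cl}(F')\lesssim W^2 .$$

By Paley–Zygmund, $Q\gtrsim W$ with some probability $\beta\gtrsim1$. Each quantity in (2) exceeds $4/\beta$ times its mean with probability at most $\beta/4$. So with probability at least $\beta/2$,

$$Q\gtrsim W,\qquad L\lesssim W,\qquad\mathrm{cl}(F')\lesssim Wd .\tag{3}$$

Fix labels for which (3) holds.

*Step 3: many disjoint popular pairs.* The squared degrees of the clusters in $F'$ sum to at most $k\,\mathrm{cl}(F')$. So at most $k\,\mathrm{cl}(F')/(Kd)$ edges of $F'$ contain a cluster of degree above $Kd$. By (3), some $K\lesssim1$ makes this number at most $Q/2$.

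There are thus at least $Q/(2Kd)$ popular pairs between $I$ and $J$ whose clusters have degree at most $Kd$. Each cluster is in at most $2^{k+1}K$ of them. A greedy choice gives a set $\mathcal R$ of disjoint popular pairs with $|\mathcal R|\gtrsim W/d$.

A live edge contains just one vertex of each role. Hence, for at least half of the pairs in $\mathcal R$, both leaders lie in at most $4L/|\mathcal R|\lesssim d$ live edges.

*Step 4: merging.* For such a pair, the edges of $F'$ that contain it form a fraction $\gtrsim1$ of the live edges through either leader. By Lemma 6 and the independence of its two applications, the pair is merged with probability $\gtrsim1$.

The number of merged pairs of $\mathcal R$ is at most $|\mathcal R|$ and has mean $\gtrsim|\mathcal R|$. It is therefore $\gtrsim|\mathcal R|$ with probability $\gtrsim1$.

In that event, let $G'$ consist of the edges of $F'$ that contain a merged pair. They are aligned in the new layout, and $|G'|\gtrsim|\mathcal R|\,d\gtrsim W$. Merging creates no live edges, so there are at most $L\lesssim|G'|$ of them. Finally,

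$$\mathrm{cl}(G')\le\mathrm{cl}(F')\lesssim Wd\lesssim W^2/\nu\lesssim|G'|^2/\nu .$$

Thus the new layout is good. ∎

**Proof of Lemma 8.** A *trial* starts with singleton clusters in one bin and performs $k-1$ merging steps. A last split test, with each cluster as its own set, identifies the clusters that are edges. The trial outputs these edges and deletes their vertices. The output consists of disjoint edges, whatever the random choices.

The initial layout is good with $G=G^*$, because

$$\mathrm{cl}(G^*)\le k\delta|G^*|\lesssim|G^*|^2/\nu .$$

By Lemma 7, the final layout is good with probability $\gtrsim1$. Its witness $G$ consists of clusters, so $\mathrm{cl}(G)=|G|$, and hence $|G|\gtrsim\nu$.

Each edge of $G$ is output and contains a vertex of degree above $\delta/2$. The deletion therefore destroys at least $|G|\delta/(2k)\gtrsim|\mathcal E|$ edges.

So a trial destroys an expected fraction $\alpha\gtrsim1$ of the current edges. Repeat trials, with fresh random choices, until a test on all remaining vertices finds no edge. After $t$ trials, an edge remains with probability at most $N^k(1-\alpha)^t$. The expected number of trials is $O(\alpha^{-1}\log N)$. ∎

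**Proof of Lemma 9.** Start with one copy of each vertex. In each round, compute a maximal set of disjoint edges on the copies and fire these edges. Delete the simplified vertices that were used. Keep the propagated vertices, and double the number of copies of each one whose copies were all used. No firing of a round removes a vertex used by another.

The number of copies added in a round is at most $k-1$ times the number of its firings. There are at most $N$ firings in all, so there are never more than $kN$ copies. Each vertex is therefore doubled at most $\log(kN)$ times.

If an edge remains after a round, one of its vertices was doubled in that round. Otherwise all its vertices would have had unused copies, contradicting maximality. Hence no edge remains after $\lfloor k\log(kN)\rfloor+1$ rounds. ∎

**Proof of Theorem 2.** (1) Number the constraints $1,\dots,N$. For $k$ distinct numbers, the product of their pairwise distances is below $N^{k^2}$. So one of the first $\lceil k^2\log N\rceil$ primes gives them distinct residues.

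Go through these primes, and through all tuples of $k$ distinct residues modulo each. There are $(\log N)^{O(1)}$ choices. For each choice, let $V_i$ contain the remaining constraints with the $i$-th residue, and let the edges be the matches in $V_1\times\dots\times V_k$. Apply Lemma 9, using Lemma 8 to find the disjoint edges.

Every firing is valid. Every match is covered by some choice, after which it has lost a constraint. Each split test is one round of calls to $\mathrm{Drop}(r)$, of total size at most $kN$. Between tests, the algorithm only sorts and performs polylogarithmically many operations per copy.

(2) Discard the entries of each list that have the wrong predicate. As the predicates are distinct and all atoms are simplified, $\mathrm{Fire}(r)$ returns a maximal set of disjoint edges on any collection of copies.

For each role $i$, apply Lemma 9 to the original lists, declaring only role $i$ simplified. No other vertex is ever deleted. So a vertex of $V_i$ is deleted exactly when it lies in an edge. ∎

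**Proof of Corollary 2.** (1) For an acyclic join, a fixed sequence of semijoins leaves exactly the tuples that occur in a match (Yannakakis 1981). Each semijoin can be performed by parallel sorting.

(2) Use one constraint per graph edge, and a rule that removes three edges forming a triangle. Given the three lists, make three copies of the vertex set. Place each list, in both orientations, between a different pair of copies. Then $\mathrm{Drop}$ asks which edges of this tripartite graph lie in a triangle.

The method of Alon et al. (1997) answers this question. Triangles through a vertex of degree at most $q$ are listed in time $O(mq)$. The remaining triangles have all their vertices among $O(m/q)$ vertices, and squaring the adjacency matrix of these vertices marks their edges. Choose $q=m^{(\omega-1)/(\omega+1)}$ and apply Theorem 2. ∎
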